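# Full-Memory Anderson Mixing with Two Stored Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The memory of Anderson mixing (AM) is customarily counted in vector pairs, and by this count the Min-AM method of Wei, Bao, Liu and Yang is minimal. We ask instead how many real numbers must be carried from one gradient evaluation to the next. For strongly convex quadratics in $\mathbb R^d$, we show that the Min-AM iterates require $3d-\mathcal O(1)$ numbers. The iterates of full-memory AM, of either type, can be generated exactly with $2d+\mathcal O(1)$ numbers by a heavy-ball method. This method uses one gradient per step and no function values, line search or spectral information. We then prove that two vectors are the threshold among all semialgebraic methods, with arbitrary queries and nonlinear storage. On generic problems that the conjugate gradient method solves in $n$ steps, the optimal number of gradient evaluations is exactly $n+1$ for memory at least $2d+3$, and exactly $2n$ for memory between $d+n^2$ and $2d-72n^2$. A restarted version of the new method has the accelerated local rate on nonlinear problems.

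## 1 Introduction

Anderson mixing (AM) [2] speeds up a fixed-point iteration by extrapolating from earlier iterates and residuals. On a strongly convex quadratic, its full-memory Type-I and Type-II versions are essentially equivalent to the conjugate gradient (CG) and conjugate residual (CR) methods [20]. They adapt to the spectrum and terminate finitely, using only one gradient per step.

The price is storage. AM($m$) keeps $m$ pairs of vectors. For symmetric problems, ST-AM [21] retains the full-memory behaviour with two pairs, and Min-AM [22] with one. Since AM(0) is the plain fixed-point iteration, this appears to be the end of the matter. However, counting pairs presupposes that the history is stored as secant information. It does not tell us how much memory the behaviour itself requires.

In this paper, we count every real number that survives between two gradient evaluations, including the iterate, and ask for the minimum. Suppose that CG needs $n$ steps. The standard implementations carry three vectors and make $n+1$ evaluations, or carry two vectors and make $2n$ evaluations. We show that each has one vector to spare, and that there is essentially no intermediate regime. The contributions are as follows.

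- We give a heavy-ball method, HB-AM, that reproduces full-memory AM of either type on quadratics. It carries two vectors and at most four scalars. With restarts, its Type-I version has the accelerated local rate for nonlinear optimization.
- We determine the trade-off between memory and gradient evaluations, up to $\mathcal O(n^2)$ stored numbers. Two vectors are as good as unlimited memory. When $d\gg n^2$, memory $1.99d$ is no better than memory $1.01d$. The lower bound makes no span or linearity assumption, and it holds for almost every instance.
- We show that every implementation of the Min-AM iterates carries at least $3d-7$ numbers. The full-memory sequence is therefore cheaper to generate than the one-pair sequence.

**Related work.** Short recurrences for AM on symmetric problems are developed in [19, 21, 22, 23]. These methods keep at least one vector pair in addition to the iterate. A subspace quasi-Newton approach to finite termination without exact line search is given in [3]. Closest to HB-AM is the work of Goujaud, Taylor and Dieuleveut [9]. They write CG-type methods as heavy-ball iterations [15], with coefficients that require either Hessian-vector products or function values together with the optimal value. HB-AM needs neither. Its scalar recurrences are related to the modification algorithms for orthogonal polynomials [8] and to the prediction of CG residual norms in [16].

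Query lower bounds for linear systems without a memory constraint appear in [5, 14]. Memory–query trade-offs in a bit model are known for nonsmooth convex optimization [13]. Vernimmen et al. [18] characterize the number of vectors needed by a linear implementation of a given method with fixed coefficients. Our bound ranges over all adaptive methods that solve the problem. Measuring algebraic information by Jacobian ranks and transcendence degrees goes back to [1, 12]. We combine it with a degeneration of the quadratic that the first $n$ gradients cannot detect.

**Notations.** $\Delta$ is the forward difference, and $\mathcal K_k(A,v)=\mathrm{span}\{v,\dots,A^{k-1}v\}$. For symmetric positive definite (SPD) $A$, $\|x\|_A=(x^{\mathrm T}Ax)^{1/2}$. The residual of an objective $f$ is $r(x)=-\nabla f(x)$.

## 2 The Anderson mixing scheme and its memory

Except in Section 3.2, the problem is
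$$\min_{x\in\mathbb R^d} f(x)=\tfrac12x^{\mathrm T}Ax-b^{\mathrm T}x, \tag{1}$$
with $A$ SPD and minimizer $x^*$. Write $r_k=r(x_k)$. The *grade* $n$ of an instance $(A,b,x_0)$ is the dimension of $E=\mathcal K_d(A,r_0)$, which is the number of steps taken by CG.

Fix a mixing parameter $\beta>0$. Let $X_k=[\Delta x_0,\dots,\Delta x_{k-1}]$ and $R_k=[\Delta r_0,\dots,\Delta r_{k-1}]$. Full-memory AM is
$$\bar x_k=x_k-X_k\Gamma_k,\qquad \bar r_k=r_k-R_k\Gamma_k,\qquad x_{k+1}=\bar x_k+\beta\bar r_k, \tag{2}$$
where $\bar r_k\perp\mathrm{range}(X_k)$ for Type I and $\bar r_k\perp\mathrm{range}(R_k)$ for Type II [6].

It is known [20, 23] that for $0\le k\le n$ the scheme is well defined, and that $\bar x_k$ is the $k$-th iterate of CG (Type I) or CR (Type II). Thus $\bar x_n=x^*$, and for $0\le k<n$,
$$\bar p_k=\bar r_k+\gamma_k\bar p_{k-1},\qquad \bar x_{k+1}=\bar x_k+\alpha_k\bar p_k,\qquad \bar r_{k+1}=\bar r_k-\alpha_kA\bar p_k, \tag{3}$$
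with $\gamma_0=0$ and the usual CG or CR coefficients [10, 17].

We measure memory as follows.

**Definition 1.** A *method with memory $M$ and $T$ evaluations* has states $s_k\in\mathbb R^M$ and points $y_k\in\mathbb R^d$ given by
$$s_0=\Psi(x_0),\qquad y_k=\Phi_k(s_k),\qquad s_{k+1}=\Psi_k\big(s_k,r(y_k)\big),$$
where $\Psi,\Phi_k,\Psi_k$ are semialgebraic maps. Its queries are $y_0,\dots,y_{T-1}$, and its output is $y_T$.

The maps may depend on $d$ and $n$, contain arbitrary real constants, and be discontinuous. The model allows arithmetic, comparisons, root finding, sketching, and storing parts of vectors. Workspace between evaluations is free. Some restriction on the maps is necessary, since an arbitrary bijection could pack any state into one number.

## 3 The HB-AM methods

### 3.1 The basic HB-AM

Let $B=I-\beta A$. By (2),
$$x_{k+1}-x^*=B(\bar x_k-x^*),\qquad r_{k+1}=B\bar r_k. \tag{4}$$
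Multiplying (3) by $B$ and setting $p_k=B\bar p_k$, we find that the AM iterates themselves obey a heavy-ball recurrence:
$$p_k=r_{k+1}+\gamma_kp_{k-1},\qquad x_{k+2}=x_{k+1}+\frac{\beta}{u_k}\,p_k,\qquad u_k:=\frac{\beta}{\alpha_k}. \tag{5}$$
The coefficients are defined through $\bar r_k$ and $\bar p_k$, which we can neither store nor recover by inverting $B$. We therefore reconstruct them from the two observable numbers $r_{k+1}^{\mathrm T}p_{k-1}$ and $\|r_{k+1}\|_2^2$.

Start with $x_1=x_0+\beta r_0$, $p_{-1}=r_0$, $u_{-1}=1$ and $\gamma_0=0$. For **Type I**, set $\rho_0=\|r_0\|_2^2$ and
$$
\begin{aligned}
u_k&=2-(1+\gamma_k)u_{k-1}-\frac{r_{k+1}^{\mathrm T}p_{k-1}}{u_{k-1}\rho_k},\\
\gamma_{k+1}&=\frac1{u_k^2}\left(\frac{\|r_{k+1}\|_2^2}{\rho_k}-(1-u_k-\gamma_ku_{k-1})^2-\gamma_ku_{k-1}^2\right),\qquad \rho_{k+1}=\gamma_{k+1}\rho_k .
\end{aligned}\tag{6}
$$
For **Type II**, set $\nu_0=\|r_0\|_2^2$, $\pi_{-1}=1$ and
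$$
\begin{aligned}
\rho_k&=\frac{\nu_k\pi_{k-1}-r_{k+1}^{\mathrm T}p_{k-1}}{u_{k-1}},\qquad \gamma_k=\frac{\rho_k}{\rho_{k-1}}\quad(k\ge1),\\
u_k&=2-\gamma_ku_{k-1}+\frac{\|r_{k+1}\|_2^2-\nu_k}{\rho_k},\qquad \nu_{k+1}=\nu_k-\frac{\rho_k}{u_k},\qquad \pi_k=1+\gamma_k\pi_{k-1}.
\end{aligned}\tag{7}
$$
We call (5), combined with (6) or (7), HB-AM.

**Theorem 1.** *Consider an instance of (1) of grade $n\ge1$, and any $\beta>0$. For either type, steps $k=0,\dots,n-1$ of HB-AM are well defined, and the following hold.*

*(i) The iterates $x_0,\dots,x_{n+1}$ are those of full-memory AM of the same type.*

*(ii) $x_{n+1}=x^*$, and this point is obtained with $n+1$ gradient evaluations.*

*(iii) The memory is $2d+3$ for Type I and $2d+4$ for Type II.*

The proof is in Appendix B. The matrix $B$ need not be contractive or invertible.

**Remark 1.** The Type-II analogue of Min-AM requires an explicit Hessian-vector product [22, Appendix B.1]. Recurrence (7) avoids it.

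### 3.2 The restarted HB-AM

For nonlinear $f$, we repeat the following Type-I cycle, each time starting from the last output. Its stopping test needs one more scalar.

**Algorithm 1** One cycle of restarted HB-AM

```
Input: x₀ with r(x₀) ≠ 0, β > 0, m ≥ 1, τ ∈ (0,1)
p = r(x₀);  x = x₀ + βp;  ρ = ρ₀ = ‖p‖²;  u = 1;  γ = 0
for k = 0, …, m−1:
    r  = r(x)
    u' = 2 − (1+γ)u − rᵀp/(uρ)
    p  = r + γp;   x = x + (β/u')p
    γ  = (‖r‖²/ρ − (1 − u' − γu)² − γu²)/u'²
    ρ  = γρ;   u = u'
    if ρ ≤ τρ₀: break
return x⁺ = x
```

**Assumption 1.** *$f$ has a Lipschitz continuous Hessian near a stationary point $x^*$, and $A=\nabla^2f(x^*)$ has its spectrum in $[\mu,L]$ with $\mu>0$.*

**Theorem 2.** *Under Assumption 1, fix $\beta,m,\tau$ and let $\theta=\|I-\beta A\|_2$. For $x_0$ sufficiently close to $x^*$, Algorithm 1 is well defined and*
$$\|x^+-x^*\|_A\le\theta\max\left\{2\left(\frac{\sqrt{L/\mu}-1}{\sqrt{L/\mu}+1}\right)^{m},\ \sqrt{\frac{\tau L}{\mu}}\right\}\|x_0-x^*\|_A+\mathcal O(\|x_0-x^*\|_A^2).$$

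The proof is in Appendix C. For small $\tau$, the linear factor is the one proved for a full cycle of restarted Min-AM in [22, Theorem 2].

### 3.3 The minimal memory size

We now compare HB-AM with all methods in Definition 1. Parametrize instances by $\omega=(x_0,W,J,C,\xi)$, where $W\in\mathbb R^{d\times d}$ is skew-symmetric, $J$ and $C$ are SPD of orders $n$ and $d-n$, and $\xi\in\mathbb R^n$:
$$Q=[V,V_\perp]=(I-W)(I+W)^{-1},\qquad A=VJV^{\mathrm T}+V_\perp CV_\perp^{\mathrm T},\qquad x^*=x_0+V\xi. \tag{8}$$
Here $V$ has $n$ columns and $b=Ax^*$. For Lebesgue-almost every $\omega$, the grade is $n$ and $E=\mathrm{range}(V)$. Let $T^*(M)$ be the least $T$ such that some method with memory $M$ and $T$ evaluations outputs $x^*$ for almost every $\omega$.

**Theorem 3.** *For $1\le n\le d$,*
$$T^*(M)=\begin{cases}\infty,& M<d,\\ 2n,& d+n^2\le M<2d-72n^2,\\ n+1,& M\ge2d+3.\end{cases}$$
*In each range, a method with fewer than $T^*(M)$ evaluations fails for almost every $\omega$.*

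The proof is in Appendix D. Its main part is the lower bound $2n$, whose idea is as follows. After $n$ evaluations, no eigenvalue of $A|_E$ is yet determined. If the state at that moment has fewer than $2d-72n^2$ entries, then the later errors span a space whose intersection with $E$ is $A$-invariant. With fewer than $n$ further evaluations, this intersection misses an eigenvector. We send the corresponding eigenvalue formally to zero. The minimizer then escapes to infinity, while the output cannot follow it.

**Remark 2.** Since failure occurs almost everywhere, Fubini's theorem extends the lower bounds to a method chosen at random independently of the instance. They also hold for problems with condition number arbitrarily close to one.

### 3.4 The memory size of Min-AM

Theorems 1 and 3, the latter with $n=2$, show that generating the full-memory AM sequence takes memory $2d+\mathcal O(1)$. The Min-AM sequence takes one more vector.

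**Theorem 4.** *Let $d\ge4$ and fix $\beta>0$. The iterates of the basic Min-AM [22] on (1) can be generated with memory $3d$. Any method whose points $y_0,\dots,y_4$ equal these iterates on all instances of grade four has memory at least $3d-7$.*

The proof is in Appendix E.

## 4 An example

Take $A=\mathrm{diag}(1,2,3)$, $b=(1,1,1)^{\mathrm T}$, $x_0=0$ and $\beta=1/4$. Then $\rho_0=3$ and $x_1=b/4$. In exact arithmetic, Type-I HB-AM gives:

| $k$ | $r_{k+1}^{\mathrm T}p_{k-1}$ | $\lVert r_{k+1}\rVert_2^2$ | $u_k$ | $\gamma_{k+1}$ | $x_{k+2}$ |
|---|---|---|---|---|---|
| 0 | 3/2 | 7/8 | 1/2 | 1/6 | (5/8, 1/2, 3/8) |
| 1 | 1/4 | 5/32 | 5/12 | 3/25 | (37/40, 11/20, 13/40) |
| 2 | 13/480 | 13/800 | 9/20 | 0 | (1, 1/2, 1/3) |

The steps $\beta/u_k=1/2,\,3/5,\,5/9$ are the CG step sizes, although the intermediate CG iterates and residuals are never formed.

## 5 Conclusion

On strongly convex quadratics, full-memory AM is a heavy-ball method whose coefficients can be computed from gradients alone. Two stored vectors attain the optimal number of evaluations. With appreciably less memory, that number rises from $n+1$ to $2n$, however the memory is used.

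## References

[1] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 27, 1980.

[2] D. G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM*, 12, 1965.

[3] A. Ansari-Önnestam and A. Forsgren. Finite Newton-step generation via subspace quasi-Newton methods for quadratic problems. arXiv:2407.03072.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[6] H. Fang and Y. Saad. Two classes of multisecant methods for nonlinear acceleration. *Numer. Linear Algebra Appl.*, 16, 2009.

[7] R. Fletcher. A limited memory steepest descent method. *Math. Program.*, 135, 2012.

[8] W. Gautschi. *Orthogonal Polynomials: Computation and Approximation*. Oxford University Press, 2004.

[9] B. Goujaud, A. Taylor, and A. Dieuleveut. Quadratic minimization: from conjugate gradient to an adaptive heavy-ball method with Polyak step-sizes. arXiv:2210.06367.

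[10] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 49, 1952.

[11] S. Lang. *Algebra*, revised 3rd edition. Springer, 2002.

[12] Z.-Q. Luo and J. N. Tsitsiklis. On the communication complexity of distributed algebraic computation. *J. ACM*, 40, 1993.

[13] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260.

[14] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4, 1964.

[16] Y. Saad. Practical use of polynomial preconditionings for the conjugate gradient method. *SIAM J. Sci. Stat. Comput.*, 6, 1985.

[17] Y. Saad. *Iterative Methods for Sparse Linear Systems*. SIAM, 2003.

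[18] P. Vernimmen, F. Glineur, B. Goujaud, and A. B. Taylor. Limited-memory first-order methods: identification, reconstruction, $H$-duality and application to optimized methods. arXiv:2611.21611.

[19] Z. Tang, T. Xu, H. He, Y. Saad, and Y. Xi. Anderson acceleration with truncated Gram–Schmidt. *SIAM J. Matrix Anal. Appl.*, 45, 2024.

[20] H. F. Walker and P. Ni. Anderson acceleration for fixed-point iterations. *SIAM J. Numer. Anal.*, 49, 2011.

[21] F. Wei, C. Bao, and Y. Liu. A class of short-term recurrence Anderson mixing methods and their applications. *ICLR*, 2022.

[22] F. Wei, C. Bao, Y. Liu, and G. Yang. A variant of Anderson mixing with minimal memory size. *NeurIPS*, 2022.

[23] F. Wei, C. Bao, Y. Liu, and G. Yang. Convergence analysis for restarted Anderson mixing and beyond. arXiv:2307.02062.

## A Comparisons with conventional methods

CG can be run from gradients in two standard ways.

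The first carries $(\bar x_k,\bar p_k,\bar r_k)$ and obtains the matrix-vector product from
$$\beta A\bar p_k=\bar r_k-r(\bar x_k+\beta\bar p_k). \tag{9}$$
It has memory $3d$ and makes $n+1$ evaluations. Appendix E shows that its queries are the Min-AM iterates.

The second carries $(\bar x_k,\bar p_k,\|\bar r_k\|_2^2)$. It uses only the inner product of (9) with $\bar p_k$, and then evaluates $r(\bar x_{k+1})$ afresh. It has memory $2d+1$ and makes $2n$ evaluations.

HB-AM avoids both the third vector and the second evaluation because the vector that updates its momentum is the residual at the query point itself.

## B Details of the basic HB-AM

**Proof of Theorem 1.** Full-memory AM satisfies (5). It suffices to show that its coefficients satisfy (6) or (7) with nonzero denominators, since (i) then follows by induction. For $0\le k<n$ we have $\bar r_k\ne0$ and $u_k>0$, and (3) gives
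$$\beta A\bar p_k=u_k(\bar r_k-\bar r_{k+1}). \tag{10}$$

*Type I.* Let $\rho_k=\|\bar r_k\|_2^2$. In CG the residuals are mutually orthogonal, $\bar p_k-\bar r_k\in\mathrm{span}\{\bar r_j:j<k\}$, and $\gamma_{k+1}=\rho_{k+1}/\rho_k$. From (4), (10) and $\bar r_k=\bar p_k-\gamma_k\bar p_{k-1}$,
$$r_{k+1}=u_k\bar r_{k+1}+(1-u_k-\gamma_ku_{k-1})\bar r_k+\gamma_ku_{k-1}\bar r_{k-1}, \tag{11}$$
where the last term is absent for $k=0$. Therefore
$$\|r_{k+1}\|_2^2=\rho_k\left(u_k^2\gamma_{k+1}+(1-u_k-\gamma_ku_{k-1})^2+\gamma_ku_{k-1}^2\right).$$
For $k\ge1$, we have $p_{k-1}=\bar p_{k-1}-u_{k-1}(\bar r_{k-1}-\bar r_k)$. Its inner products with $\bar r_{k+1},\bar r_k,\bar r_{k-1}$ are $0$, $u_{k-1}\rho_k$ and $(1-u_{k-1})\rho_{k-1}$. Hence (11) yields
$$r_{k+1}^{\mathrm T}p_{k-1}=u_{k-1}\rho_k\left(2-u_k-(1+\gamma_k)u_{k-1}\right).$$
For $k=0$ this reads $r_1^{\mathrm T}r_0=\rho_0(1-u_0)$, which also follows from (11). These identities are (6).

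*Type II.* Let $\rho_k=\beta\bar r_k^{\mathrm T}A\bar r_k$ and $\nu_k=\|\bar r_k\|_2^2$. In CR we have $\bar r_k\perp A\mathcal K_k(A,r_0)$, the vectors $A\bar p_k$ are mutually orthogonal, and $\gamma_k=\rho_k/\rho_{k-1}$. Also $\alpha_k=\bar r_k^{\mathrm T}A\bar r_k/\|A\bar p_k\|_2^2$, so $\|\beta A\bar p_k\|_2^2=u_k\rho_k$. By Pythagoras,
$$\nu_k-\nu_{k+1}=\rho_k/u_k,\qquad \|\beta A\bar r_k\|_2^2=\rho_k(u_k+\gamma_ku_{k-1}).$$
Consequently,
$$\|r_{k+1}\|_2^2=\nu_k+\rho_k(u_k+\gamma_ku_{k-1}-2).$$
For $j\le k$, $\bar r_j-\bar r_k\in A\mathcal K_k(A,r_0)$, so $\bar r_k^{\mathrm T}\bar r_j=\nu_k$. For $k\ge1$, the vector $\bar p_{k-1}$ is a combination of $\bar r_0,\dots,\bar r_{k-1}$ whose coefficients sum to $\pi_{k-1}$. Using (10) and $\bar r_k^{\mathrm T}A\bar p_{k-1}=\bar r_k^{\mathrm T}A\bar r_{k-1}=0$, we get
$$r_{k+1}^{\mathrm T}p_{k-1}=\bar r_k^{\mathrm T}B^2\bar p_{k-1}=\nu_k\pi_{k-1}-u_{k-1}\rho_k.$$
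For $k=0$ this is the identity $r_1^{\mathrm T}r_0=\nu_0-\rho_0$. This proves (7).

Property (ii) follows from (4) and $\bar x_n=x^*$. For (iii), the state before the evaluation of $r_{k+1}$ consists of $x_{k+1}$, $p_{k-1}$ and either $(u_{k-1},\gamma_k,\rho_k)$ or $(u_{k-1},\rho_{k-1},\nu_k,\pi_{k-1})$. ∎

## C Details of the restarted HB-AM

**Proof of Theorem 2.** As in [22], we compare the run with one on the quadratic model. The latter uses $\hat r(x)=A(x^*-x)$ and the same $x_0$, and its quantities carry hats. Translate $x^*$ to zero and let $\varepsilon=\|x_0\|_A$. Divide all vectors by $\varepsilon$ and all $\rho_k$ by $\varepsilon^2$. This leaves (5) and (6) unchanged. On bounded sets, the two scaled residual maps differ by $\mathcal O(\varepsilon)$.

Standard CG properties give $\hat\rho_0\ge\mu$, $\hat\rho_k\le L$ and $\hat u_k\in[\beta\mu,\beta L]$ for $k\ge0$. We claim that after each executed pass, both states are bounded and differ by $\mathcal O(\varepsilon)$, uniformly in $x_0$. This holds after the initialization. If pass $k$ is executed, then $\rho_k>\tau\rho_0$, so $\hat\rho_k\ge\tau\mu/2$ for small $\varepsilon$. The quadratic run has therefore not terminated, and its denominators $\hat u_{k-1},\hat\rho_k,\hat u_k$ are bounded away from zero. The pass is thus a uniformly Lipschitz function of the state and residual near their quadratic values. There are at most $m$ passes, so the claim follows.

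Suppose that $j$ passes are executed, and let $\bar x_j$ be the scaled CG iterate for the model. By (4), $x^+=B\bar x_j+\mathcal O(\varepsilon)$, and $\|B\|_A=\theta$. If $j=m$, the Chebyshev bound for CG [17] gives the first term of the maximum. Otherwise $\rho_j\le\tau\rho_0$, so
$$\|\bar x_j\|_A^2\le\hat\rho_j/\mu\le\tau L/\mu+\mathcal O(\varepsilon).$$
Since $\tau>0$ is fixed, $\|\bar x_j\|_A\le\sqrt{\tau L/\mu}+\mathcal O(\varepsilon)$. Undoing the scaling completes the proof. ∎

## D Details of the minimal memory size

Throughout this appendix, $a_k=r(y_k)=A(x^*-y_k)$ denotes the $k$-th answer of the oracle.

### D.1 The upper bounds

Theorem 1 gives $T^*(M)\le n+1$ for $M\ge2d+3$.

For $M\ge d+n^2$, we use a sketched form of the familiar gradient method with reciprocal eigenvalues as step sizes (see [7]). Take $y_0=x_0$ and $y_{k+1}=y_k+a_k$ for $k<n$, so that $a_k=(I-A)^ka_0$ for $k\le n$. Store the first $n$ coordinates of $a_0,\dots,a_{n-1}$.

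For almost every $\omega$, these answers form a basis of $E$, and truncation to $n$ coordinates is injective on $E$. When $a_n$ arrives, the stored numbers therefore determine its expansion in that basis. This gives the characteristic polynomial of $(I-A)|_E$, and hence the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A|_E$. The steps $y_{n+i}=y_{n+i-1}+a_{n+i-1}/\lambda_i$ yield $y_{2n}=x^*$. Thus $T^*(M)\le2n$.

### D.2 Some useful results

Fix a method. Let $K\subset\mathbb R$ be the countable field generated by the coefficients that define its maps. Almost every $\omega$ has coordinates that are algebraically independent over $K$. **Fix such an $\omega$.** We show that the method fails on it. Transcendence degrees are taken over $K$, and adjoining a vector or matrix means adjoining its entries.

We use the following standard facts from [4] and [11, Chapters VIII and XII].

**(F1)** The value at $v$ of a semialgebraic map defined over $K$ is algebraic over $K(v)$.

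**(F2)** A first-order property over the ordered field $K$ that holds at $\omega$ holds near $\omega$. Indeed, it is described by signs of polynomials over $K$, and no nonzero such polynomial vanishes at $\omega$.

In particular, let $\phi$ and $\psi$ be semialgebraic over $K$, with $\phi$ scalar. Suppose that along a continuous curve through $\omega$, $\psi$ is constant and $\phi$ is strictly increasing. Then $\phi(\omega)$ is transcendental over $K(\psi(\omega))$, because an algebraic relation would persist along the curve and have infinitely many roots.

**(F3)** Given a transcendence basis of $\mathbb R$ over $K$, the partial derivatives with respect to its members extend uniquely to derivations of $\mathbb R$ that vanish on $K$. If a number is algebraic over the field generated by part of the basis, so are its partial derivatives, and those with respect to the other members vanish. A derivation that vanishes on a subfield vanishes on all numbers algebraic over it.

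**(F4)** If $\lambda$ is transcendental over a subfield $K'\subset\mathbb R$, then $\mathbb R$ has a non-archimedean absolute value $|\cdot|_\lambda$ with $|\lambda|_\lambda<1$ that equals one on all nonzero numbers algebraic over $K'$. It is any extension of the $\lambda$-adic absolute value of $K'(\lambda)$. We write
$$\mathfrak o=\{t:|t|_\lambda\le1\},\qquad \mathfrak m=\{t:|t|_\lambda<1\}.$$
Then $\mathfrak o$ is an integrally closed ring with maximal ideal $\mathfrak m$.

The case $M<d$ is now immediate. The output has transcendence degree at most $M$ by (F1), whereas $x^*=x_0+V\xi$ has transcendence degree $d$.

### D.3 What the first $n$ answers leave undetermined

By adding idle evaluations, assume $T\ge n$. Let $\mathbb F$ be the field of real numbers algebraic over $K(x_0,a_0,\dots,a_{n-1})$. It contains the entries of $s_n$ and $y_0,\dots,y_n$.

**Lemma 1.** *For every eigenvalue $\lambda$ of $A|_E$, there are a corresponding eigenvector $q\in E$ and a non-archimedean absolute value $|\cdot|_\lambda$, trivial on $\mathbb F$, such that*
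$$\lambda\in\mathfrak m,\qquad q\in\mathfrak o^d,\qquad q^{\mathrm T}(x^*-x_0)\notin\mathfrak o.$$

*Proof.* Let $q_1,\dots,q_n$ be orthonormal eigenvectors of $A|_E$, with eigenvalues $\lambda_1<\dots<\lambda_n$. Let $\Pi$ be the orthogonal projector onto $E$, and put
$$q_0=\Pi(x^*-y_0),\qquad S_k=\Pi\,\mathrm{span}\{y_j-y_0:j\le k\}.$$
We claim that for $0\le k<n$, none of $q_0,\dots,q_n$ lies in $S_k$. For $k=0$ this only says $q_0\neq0$. It holds because $V^{\mathrm T}q_0=\xi-V^{\mathrm T}(y_0-x_0)$ and $\xi$ is transcendental over $K(x_0,W)$.

Suppose the claim holds for $k$. Call $z\in E\cap S_k^\perp$ *admissible* if $z^{\mathrm T}q_i\ne0$ for $0\le i\le n$. Admissible vectors form a dense open subset of $E\cap S_k^\perp$. For such $z$ and small $t$, consider the instance with residual
$$r_t(x)=r(x)-tzz^{\mathrm T}(x-y_0). \tag{12}$$
Its matrix and minimizer are
$$A_t=A+tzz^{\mathrm T},\qquad x_t^*=x^*-\frac{t\,z^{\mathrm T}q_0}{1+t\,z^{\mathrm T}A^{-1}z}A^{-1}z. \tag{13}$$
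This is a continuous curve through $\omega$ that changes only $J$ and $\xi$. Since $z\perp y_j-y_0$ for $j\le k$, it leaves $a_0,\dots,a_k$ and $y_0,\dots,y_{k+1}$ unchanged, and hence also $S_{k+1}$. Moreover, $\lambda_i'(0)=(z^{\mathrm T}q_i)^2>0$.

Let $k+1<n$, so that $S_{k+1}\ne E$. Suppose $q_i\in S_{k+1}$ for some $i\ge1$. By (F2), for small $t\ne0$ the space $S_{k+1}$ contains the $i$-th eigenvector of $A_t|_E$, which is proportional to
$$\sum_{j=1}^n\frac{z^{\mathrm T}q_j}{\lambda_j-\lambda_i(t)}\,q_j.$$
By the Cauchy determinant formula, these vectors span $E$ as $t$ varies, a contradiction.

Suppose instead that $q_0\in S_{k+1}$. Then (F2) and (13) give $A^{-1}z\in S_{k+1}$ for every admissible $z$. So $S_{k+1}$ contains $S_k+A^{-1}(E\cap S_k^\perp)$. This sum is direct because $z^{\mathrm T}A^{-1}z>0$ for $z\neq0$, so it equals $E$, again a contradiction. The claim follows.

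Now take $k=n-1$. Choose an admissible $z$ that is the orthogonal projection of a rational vector onto $E\cap S_{n-1}^\perp$. Fix a rational $t_0>z^{\mathrm T}Az/\|z\|_2^4$ and set
$$A'=A+t'zz^{\mathrm T},\qquad t'=t_0-z^{\mathrm T}Az/\|z\|_2^4>0.$$
Both $z$ and $A'$ are semialgebraic functions of the instance over $K$, and both are constant along (12). By (F2), $\lambda=\lambda_i$ is transcendental over $K'=K(x_0,a_0,\dots,a_{n-1},z,A')$. Take $|\cdot|_\lambda$ from (F4).

The matrix $A'-\lambda I$ is invertible, and $(A'-\lambda I)q_i=t'(z^{\mathrm T}q_i)z$. Thus $q=(A'-\lambda I)^{-1}z$ is a nonzero multiple of $q_i$. Since $\det A'$ is a nonzero element of $K'$, Cramer's rule gives $q\in\mathfrak o^d$ and $q\equiv A'^{-1}z\pmod{\mathfrak m}$. Therefore
$$\lambda\,q^{\mathrm T}(x^*-y_0)=q^{\mathrm T}a_0\equiv z^{\mathrm T}A'^{-1}a_0=\frac{z^{\mathrm T}q_0}{1+t'z^{\mathrm T}A^{-1}z}\pmod{\mathfrak m}.$$
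The right side is a nonzero element of $K'$, so $|q^{\mathrm T}(x^*-y_0)|_\lambda=1/|\lambda|_\lambda>1$. Finally, $q^{\mathrm T}(y_0-x_0)\in\mathfrak o$, which gives the last assertion. ∎

Since $q^{\mathrm T}(y_n-x_0)\in\mathfrak o$, Lemma 1 gives $y_n\ne x^*$. Hence $n$ evaluations do not suffice, whatever the memory.

### D.4 Consequences of a small state

For the rest of the appendix, suppose for a contradiction that
$$T=2n-1,\qquad M<2d-72n^2,\qquad y_T=x^*.$$
In particular, $d>36n^2$. Let $G_0=E+\mathrm{span}\{a_0,\dots,a_{T-1}\}$ and $\bar n=\dim G_0<3n$. Choose a basis $g_1,\dots,g_{\bar n}$ of $G_0$ in which $g_1,\dots,g_{n'}$ form a maximal independent subset of $a_0,\dots,a_{n-1}$. Put $g_0=x_0$.

**Lemma 2.** *The entries of $g_0,\dots,g_{\bar n}$ have transcendence degree at least $(\bar n+1)d-14n^2$. In particular, $x_0\notin G_0$.*

*Proof.* Starting from these entries, adjoin the following in turn.

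1. The coefficients, in the chosen basis, of the columns of $V$ and of all answers. There are at most $9n^2$ of them. All queries are now algebraic over the field.
2. The entries of $J$ and $\xi$.
3. The matrix $V_\perp$. Given $V$, this raises the transcendence degree by at most $(d-n)(d-n-1)/2$.
4. The matrix $C$. The equations $CV_\perp^{\mathrm T}(x_0-y_k)=V_\perp^{\mathrm T}a_k$ prescribe this symmetric matrix on a subspace of dimension $\bar n-n$. The increase is therefore at most $(d-\bar n)(d-\bar n+1)/2$.

The resulting field contains $\omega$. Subtracting these increases from the number of coordinates of $\omega$ gives the lower bound
$$d+\sum_{i=1}^n(d-i)+\sum_{i=n}^{\bar n-1}(d-i)-9n^2\ \ge\ (\bar n+1)d-\frac{\bar n(\bar n+1)}2-9n^2\ \ge\ (\bar n+1)d-14n^2.$$
If $x_0\in G_0$, the transcendence degree would be at most $\bar nd+\bar n$, which is smaller. ∎

Let $G=\mathbb Rx_0\oplus G_0$. Let $\ell_0$ be the linear functional on $G$ with $\ell_0(x_0)=1$ and kernel $G_0$. Then $\ell_0(x^*)=1$.

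**The derivations.** Make a list of three groups of numbers, in this order:

1. the entries of $g_0,\dots,g_{n'}$;
2. the at most $n^2$ coefficients of $a_0,\dots,a_{n-1}$ in terms of $g_1,\dots,g_{n'}$;
3. the entries of the remaining $g_i$.

Keep each number that is transcendental over $K$ and its predecessors, and extend the kept numbers to a transcendence basis of $\mathbb R$. Those kept from the first two groups form a transcendence basis of $\mathbb F$. By Lemma 2, at most $15n^2$ entries $g_{ij}$ are discarded.

Let $\mathcal J$ be the set of indices $j$ for which $g_{ij}$ is kept for every $i$. Then $N=|\mathcal J|\ge d-15n^2$. Identify $\mathbb R^N$ with the vectors supported on $\mathcal J$. For a linear functional $\ell$ on $G$ and $w\in\mathbb R^N$, define the derivation
$$\partial_{\ell,w}=\sum_{i=0}^{\bar n}\sum_{j\in\mathcal J}\ell(g_i)\,w_j\,\frac{\partial}{\partial g_{ij}}.$$
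For a vector $v$, let $\partial_\ell v$ be the matrix of the linear map $w\mapsto\partial_{\ell,w}v$. By (F3), if $v$ has entries in $\mathbb F$, then
$$\partial_\ell v=\sum_{i=0}^{n'}\ell(g_i)Z_i,\quad\text{with matrices }Z_i\text{ over }\mathbb F\text{ that do not depend on }\ell. \tag{14}$$

Let $\sigma$ collect the discarded entries $g_{ij}$ and the basis coefficients of the following $2n$ vectors: the columns of $V$, the vector $x^*-x_0$, and $a_n,\dots,a_{T-1}$. It has at most $21n^2$ entries. If $\delta=\partial_{\ell_0,w'}+\partial_{\ell,w}$ satisfies $\delta\sigma=0$, then
$$\delta g=\ell_0(g)\,w'+\ell(g)\,w \tag{15}$$
for each $g=g_i$. By the product rule, (15) also holds for the columns of $V$, for $x^*$, and for $a_n,\dots,a_{T-1}$.

Define
$$D=\mathrm{span}\{x^*-y_k:n\le k<T\},\qquad H=AD+\mathbb Rx^*\subset G.$$
Thus $\dim D<n$, the space $AD$ is spanned by $a_n,\dots,a_{T-1}$, and $H\cap G_0=AD$. Let $H^\circ$ be the space of functionals on $G$ that vanish on $H$.

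**Lemma 3.** *(i) $\dim\ker\partial_{\ell_0}s_n\le21n^2$, while $\dim\ker\partial_\ell s_n>21n^2$ for every $\ell\in H^\circ$.*

*(ii) Suppose that $e=\eta+\sum_{k<n}c_k(y_k-x_0)$ with $e\in D$ and $\eta\in E$. For every $\ell\in H^\circ$, the number $-\ell(\eta)$ is an eigenvalue of the $N\times N$ matrix formed by the rows $\mathcal J$ of $\sum_{k<n}c_k\,\partial_\ell(y_k-x_0)$.*

*Proof.* Let $\ell\in H^\circ$, and suppose that $\delta=\partial_{\ell_0,w'}+\partial_{\ell,w}$ annihilates $\sigma$ and $s_n$. By (15), it annihilates $a_n,\dots,a_{T-1}$. The points $y_n,\dots,y_T$ are algebraic over $K(s_n,a_n,\dots,a_{T-1})$, so $\delta$ annihilates them too. As $y_T=x^*$, (15) gives $w'=\delta x^*=0$.

Taking $w=0$ shows that $\ker\partial_{\ell_0}s_n\cap\ker\partial_{\ell_0}\sigma=\{0\}$, which is the first bound in (i). For general $\ell\in H^\circ$, the pairs $(w',w)$ with $\delta\sigma=0$ and $\delta s_n=0$ form a space of dimension at least $2N-M-21n^2>21n^2$. All of them have $w'=0$. Hence
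$$\mathcal N_\ell=\ker\partial_\ell\sigma\cap\ker\partial_\ell s_n$$
has dimension greater than $21n^2$. This proves (i).

For (ii), expand $e$ in the vectors $x^*-y_k$, $n\le k<T$, and expand $\eta$ in the columns of $V$. Together with the $c_k$, there are fewer than $3n$ coefficients. Choose a nonzero $w\in\mathcal N_\ell$ such that $\partial_{\ell,w}$ annihilates all of them. Then $\partial_{\ell,w}e=0$ and $\partial_{\ell,w}\eta=\ell(\eta)w$. Thus
$$0=\ell(\eta)w+\sum_{k<n}c_k\,\partial_\ell(y_k-x_0)\,w,$$
and restricting to the rows $\mathcal J$ proves (ii). ∎

### D.5 Proof of Theorem 3

It remains to derive the contradiction.

**Step 1: an eigenvector is missed.** Let $\eta\in D\cap E$. Lemma 3(ii) with all $c_k=0$ gives $\ell(\eta)=0$ for every $\ell\in H^\circ$. Hence $\eta\in H\cap G_0=AD$, so $A^{-1}\eta\in D\cap E$. Thus $D\cap E$ is an invariant subspace of dimension less than $n$, and it is orthogonal to some eigenvector of $A|_E$. Apply Lemma 1 to its eigenvalue $\lambda$, which is simple. We obtain $q$, $\mathfrak o$ and $\mathfrak m$ with $q\perp D\cap E$.

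**Step 2: two integrality statements.** Define the $\mathfrak o$-modules
$$\Lambda_0=\sum_{i=1}^{n'}\mathfrak o\,g_i,\qquad \Lambda=\mathfrak o\,x_0+\Lambda_0,\qquad \mathcal U=\sum_{k<n}\mathfrak o\,(y_k-x_0).$$
We prove that
$$x^*-x_0\in AD+\Lambda_0, \tag{16}$$
and that
$$\eta\in AD+\Lambda_0\quad\text{whenever }\eta\in E\text{ and }\eta+v\in D\text{ for some }v\in\mathcal U. \tag{17}$$

Gaussian elimination, with pivots of largest $|\cdot|_\lambda$, gives an $\mathfrak o$-basis $\mathcal B_1\cup\mathcal B_2$ of $\Lambda$ in which $\mathcal B_1$ is a vector space basis of $H\cap\mathrm{span}\{g_0,\dots,g_{n'}\}$. The members of $\mathcal B_2$ are then linearly independent modulo $H$.

Suppose that $\ell_0(\mathcal B_1)\subset\mathfrak m$. Choose $\ell\in H^\circ$ that agrees with $\ell_0$ on $\mathcal B_2$. Then $\ell\equiv\ell_0\pmod{\mathfrak m}$ on $\Lambda$, and (14) gives $\partial_\ell s_n\equiv\partial_{\ell_0}s_n\pmod{\mathfrak m}$. A nonzero minor of $\partial_{\ell_0}s_n$ lies in $\mathbb F$ and has absolute value one, so the same minor of $\partial_\ell s_n$ is nonzero. Thus $\mathrm{rank}\,\partial_\ell s_n\ge\mathrm{rank}\,\partial_{\ell_0}s_n$, contrary to Lemma 3(i).

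So $\ell_0$ takes a unit value on some member of $\mathcal B_1$. Rescaling it gives $h\in H\cap\Lambda$ with $\ell_0(h)=1$. Since $x^*-h\in AD$ and $h-x_0\in\Lambda_0$, (16) follows.

Now let $\eta$ be as in (17), and let $\ell\in H^\circ$ satisfy $\ell(\Lambda)\subset\mathfrak o$. By Lemma 3(ii) and (14), $-\ell(\eta)$ is an eigenvalue of a matrix over $\mathfrak o$. Hence $\ell(\eta)\in\mathfrak o$.

Complete $\mathcal B_2$ to a basis of $G/H$, and apply this observation to the coordinate functionals. The $\mathcal B_2$-coordinates of $\eta$ lie in $\mathfrak o$. The other coordinates vanish, because their functionals vanish on $\Lambda$ and may be scaled arbitrarily. So $\eta=h'+g$ with $h'\in H$ and $g\in\Lambda$. Then
$$\eta=\big(h'+\ell_0(g)h\big)+\big(g-\ell_0(g)h\big).$$
The second term lies in $\Lambda_0$, and hence the first lies in $H\cap G_0=AD$. This proves (17).

**Step 3: the contradiction.** Let
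$$\Theta=\sup\{|q^{\mathrm T}e|_\lambda:\ e\in D\cap(E+\mathcal U)\}.$$
This supremum is finite. Indeed, if $e\in D$ and $e-\sum_{k<n}c_k(y_k-x_0)\in E$, then $c$ determines $e$ modulo $D\cap E$. Since $q\perp D\cap E$, the number $q^{\mathrm T}e$ is a linear function of $c$ on a subspace of $\mathbb R^n$. Such a function is bounded for $c\in\mathfrak o^n$.

Consider any $\eta\in E\cap(AD+\Lambda_0)$. Write $\eta=Ae'+\sum_{k<n}c_ka_k$ with $e'\in D$ and $c_k\in\mathfrak o$. Applying $A^{-1}$ gives
$$e'=A^{-1}\eta-\sum_{k<n}c_k(x^*-x_0)+\sum_{k<n}c_k(y_k-x_0)\in E+\mathcal U.$$
Also $q^{\mathrm T}\eta=\lambda q^{\mathrm T}e'+\sum_{k<n}c_kq^{\mathrm T}a_k$, and the last sum lies in $\mathfrak o$. Therefore
$$|q^{\mathrm T}\eta|_\lambda\le\max\{|\lambda|_\lambda\Theta,\ 1\}. \tag{18}$$

If $e=\eta+v\in D$ with $\eta\in E$ and $v\in\mathcal U$, then (18) applies to $\eta$ by (17), and $q^{\mathrm T}v\in\mathfrak o$. Taking the supremum yields $\Theta\le\max\{|\lambda|_\lambda\Theta,1\}$, and so $\Theta\le1$. By (16), we may now apply (18) to $\eta=x^*-x_0$. This gives $q^{\mathrm T}(x^*-x_0)\in\mathfrak o$, contradicting Lemma 1.

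Thus $2n-1$ evaluations do not suffice when $M<2d-72n^2$. Together with Sections D.1–D.3, this proves Theorem 3. ∎

## E Details of the memory size of Min-AM

**Proof of Theorem 4.** Bars denote CG quantities. By [22, Theorem 1], the first intermediate point of Min-AM at step $k$ is $\bar x_k$. Its stored direction is a nonzero vector of $\mathcal K_k(A,r_0)$ that is $A$-orthogonal to $\mathcal K_{k-1}(A,r_0)$, and hence a multiple of $\bar p_{k-1}$. The mixing step and the second projection [22, (8) and (43)] then give
$$x_{k+1}=\bar x_k+\beta\left(\bar r_k-\frac{\bar p_{k-1}^{\mathrm T}A\bar r_k}{\bar p_{k-1}^{\mathrm T}A\bar p_{k-1}}\,\bar p_{k-1}\right)=\bar x_k+\beta\bar p_k. \tag{19}$$
Also $x_1=x_0+\beta\bar p_0$. These are the queries in (9), so memory $3d$ suffices.

For the lower bound, define $K$ as in Section D.2 and adjoin $\beta$. Choose $x_0$ and orthonormal vectors $v_0,\dots,v_3$ with joint transcendence degree $5d-10$, the dimension of the set of such choices. Put
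$$\bar r_0=v_0,\quad\bar r_1=v_1,\quad\bar r_2=v_2,\quad\bar r_3=2v_3,\quad\bar r_4=0,$$
and define $\bar p_0,\dots,\bar p_3$ by (3) with $\gamma_1=\gamma_2=1$ and $\gamma_3=4$. Define $A$ by $A\bar p_j=(\bar r_j-\bar r_{j+1})/(2\beta)$, with $A=I$ on the orthogonal complement, and set $b=Ax_0+v_0$.

The product $\bar p_i^{\mathrm T}\bar r_j$ equals $\|\bar r_i\|_2^2$ for $j\le i$ and vanishes for $j>i$. Hence the matrix $(\bar p_i^{\mathrm T}A\bar p_j)$ is diagonal with positive entries. So $A$ is SPD, and the vectors above are its CG residuals and directions, with $\alpha_j=2\beta$. By (19),
$$
\begin{aligned}
x_3-x_2&=\beta(2v_0+2v_1+v_2), & r(x_2)&=\tfrac12(v_1+v_2),\\
x_4-x_3&=\beta(5v_0+5v_1+5v_2+2v_3), & r(x_3)&=\tfrac12(v_2+2v_3).
\end{aligned}
$$
These four vectors are linearly independent, and $x_2=x_0+\beta(3v_0+v_1)$. Thus $x_0,v_0,\dots,v_3$ are $K$-linear combinations of $x_2,x_3,x_4,r(x_2),r(x_3)$. By (F1), they are algebraic over $K(s_2,r(x_2),r(x_3))$.

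The two residuals are linearly independent and have a rational Gram matrix, so their transcendence degree is at most $2d-3$. Therefore $5d-10\le M+2d-3$, that is, $M\ge3d-7$. ∎

## F Limitations

All results assume exact arithmetic. No floating-point experiments were run, and the stability of (6) and (7) under rounding or stochastic errors is not analysed. HB-AM requires $\beta$ to be constant within a cycle. Theorem 2 is local, with constants that depend on $f$, $\beta$, $m$ and $\tau$.

Theorem 3 concerns exact termination with a gradient oracle, for instances classified by their grade. It does not cover approximate solutions, oracles that return function values, or the smaller class of matrices with only $n$ distinct eigenvalues. It also leaves open two windows of width $\mathcal O(n^2)$, near $M=d$ and $M=2d$.
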